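\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A note on optimal sparse explicit preconditioners for the Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the condition number of the finite-difference Dirichlet Laplacian on a grid of $n^d$ points can be reduced through multiplication by one sparse symmetric positive definite matrix. Greif and He showed that, as the mesh is refined, the mass matrix reduces it by the factors $8/3$, $9/2$ and $2^9/3^4$ for $d=1,2,3$. We prove that the best limiting factor for the same sparsity pattern is $d(1+1/d)^{d+1}$ in every dimension. This equals $4$, $27/4$ and $2^8/3^3$ for $d=1,2,3$, and an explicit stencil attains it. We then allow an arbitrary pattern with at most $s$ nonzeros per row on average. Up to constants that depend only on $d$, the best factor is $s^{2/d}$ for $d\le3$, $\sqrt{s\log(2s)}$ for $d=4$, and $\sqrt s$ for $d\ge5$, until it saturates at order $n^2$. In four dimensions the optimal order is attained by thinning a multilevel preconditioner with a critical branching process.
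\end{abstract}

\section{Introduction}
\label{sec:intro}

Let the Poisson equation
\begin{equation*}
-\Delta u=f
\end{equation*}
be posed on $\Omega=(0,1)^d$, $d\ge1$, with Dirichlet boundary conditions. We use central differences with mesh size $h=\frac1{n+1}$ and index the $N=n^d$ unknowns by $\Omega_h=\{1,\dots,n\}^d$. The resulting matrix is
\begin{equation*}
A_d=h^{-2}L,\qquad L=L_1+\dots+L_d,
\end{equation*}
where $L_j$ applies, in the $j$th direction, the tridiagonal matrix with stencil
\begin{equation*}
K=\begin{bmatrix}-1&2&-1\end{bmatrix}.
\end{equation*}
An \emph{explicit preconditioner} for the conjugate gradient (CG) method is a symmetric positive definite (SPD) matrix $P$ that is stored entry by entry and applied by multiplication. We write $\kappa$ and $\kappa_p$ for the ratio of the largest to the smallest eigenvalue of $A_d$ and of $PA_d$, respectively, and measure the gain by
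\begin{equation*}
r(P)=\frac{\kappa}{\kappa_p}.
\end{equation*}

Greif and He \cite{GH} took for $P$ the multilinear finite element mass matrix, which has a $3^d$-point stencil. They proved that $r(P)$ tends to $8/3$, $9/2$ and $2^9/3^4$ for $d=1,2,3$ as $h\to0$. Larger gains are available from wider stencils. The Chebyshev polynomial preconditioner of degree $m$ has limiting ratio $(m+1)^2$ \cite{JMP,Saad}, and one-level additive Schwarz with generously overlapping subdomains of width $m$ gains the same order \cite{TW}. Both give $r$ of order $s^{2/d}$ with $s$ nonzeros per row.

The optimality results that we know of for such stencils concern restricted classes. A theorem of Kravitz and Steinerberger \cite[Theorem 2]{KS} on averaging kernels amounts to the optimality of $(m+1)^2$ among constant stencils of radius $m$ in one dimension. He, Liu and Wang \cite{HLW} found the best symmetric constant $9$-point stencil in 2D and $7$-point stencil in 3D for multigrid smoothing, where only high frequencies count. Greenbaum and Rodrigue \cite{GR} studied numerically the related problem in which the pattern is imposed on the matrix to be inverted.

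In this note we optimize over all SPD matrices, with no assumption of translation invariance. For the pattern of the mass matrix, the largest ratio is $d(1+1/d)^{d+1}+O(h^2)$ (Theorem~\ref{thm:pattern}). For $d=1,2,3$ the limit is exactly $3/2$ times the one in \cite{GH}; for $d=1$ it is the classical value $4$. Our main result, Theorem~\ref{thm:main}, also leaves the pattern free. It states that the largest ratio over SPD matrices with at most $sN$ nonzeros is, up to constants depending only on $d$,
\begin{equation}\label{eq:phi}
\min\{n^2,\phi_d(s)\},\qquad
\phi_d(s)=\begin{cases}
s^{2/d},& d\le3,\\
\sqrt{s\log(2s)},& d=4,\\
\sqrt s,& d\ge5,
\end{cases}
\end{equation}
for all $n\ge1$ and $s\ge1$. Thus no placement of the nonzeros improves on the classical order $s^{2/d}$ when $d\le3$, while that order can be beaten in every dimension $d\ge4$.

Section~\ref{sec:convergence} contains the statements and proofs. Section~\ref{sec:numerical} compares our explicit bound with the values reported in \cite{GH}, and Section~\ref{sec:conc} discusses the scope of the results.

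\section{Convergence analysis}
\label{sec:convergence}

The letters $c$ and $C$ denote positive constants that depend only on $d$, and $a\asymp a'$ means $ca'\le a\le Ca'$. We write $\preceq$ for the semidefinite order, $\nnz$ for the number of nonzeros, and $\one$ for the vector of ones. The eigenvalues of $PL$ lie in $[\alpha,\beta]$ if and only if $\alpha L^{-1}\preceq P\preceq\beta L^{-1}$. Since scaling $P$ does not change $r(P)$, when bounding $r(P)$ from above we may assume that
\begin{equation}\label{eq:normal}
\kappa_p^{-1}L^{-1}\preceq P\preceq L^{-1}.
\end{equation}

We begin by quoting five known results.

\begin{lemma}[see \cite{GH}]\label{lem:eigs}
For $k\in\{1,\dots,n\}^d$, the vector $x\mapsto\prod_j\sin(\pi hk_jx_j)$ is an eigenvector of $L$ with eigenvalue $4\sum_j\sin^2(\pi hk_j/2)$. In particular, with $\tau=d\sin^2(\pi h/2)$,
\begin{equation*}
\lambda_{\min}(L)=4\tau\ge n^{-2},\qquad \lambda_{\max}(L)\le4d,\qquad \kappa=\frac{d-\tau}{\tau}\asymp n^2 .
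\end{equation*}
\end{lemma}

\begin{lemma}[{\cite[Chapter 2]{TW}}]\label{lem:additive}
If the matrices $S_\nu$ are SPD and $B=\sum_\nu E_\nu S_\nu^{-1}E_\nu^T$ is nonsingular, then
\begin{equation*}
u^TB^{-1}u=\min\Big\{\sum_\nu u_\nu^TS_\nu u_\nu:\ \sum_\nu E_\nu u_\nu=u\Big\}.
\end{equation*}
\end{lemma}

\begin{lemma}[\cite{DK,Oswald}]\label{lem:multilevel}
Let $V_k\subset H_0^1(\Omega)$ be the space of continuous piecewise multilinear functions on the uniform mesh of size $2^{-k}$. Uniformly in $J\ge1$ and $u\in V_J$,
\begin{equation*}
\|\nabla u\|_{L^2}^2\asymp\min\Big\{\sum_{k=1}^J4^k\|u_k\|_{L^2}^2:\ u_k\in V_k,\ \sum_{k=1}^Ju_k=u\Big\}.
\end{equation*}
\end{lemma}

\begin{lemma}[\cite{BSS}]\label{lem:bss}
Let $\Lambda$ be the Laplacian of a graph on $p$ vertices with nonnegative weights, and let $0<\epsilon<1$. There is a graph Laplacian $\widetilde\Lambda$ with $\nnz(\widetilde\Lambda)\le Cp/\epsilon^2$ and $(1-\epsilon)\Lambda\preceq\widetilde\Lambda\preceq(1+\epsilon)\Lambda$.
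\end{lemma}

\begin{lemma}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{lem:bvh}
Let $X$ be a symmetric $p\times p$ random matrix whose entries on and above the diagonal are independent and have mean zero. If $|X_{ij}|\le t$ for all $i,j$ and $\sum_j\E X_{ij}^2\le\sigma^2$ for all $i$, then
\begin{equation*}
\Prob(\|X\|_2>5\sigma+a)\le p\exp(-ca^2/t^2),\qquad a\ge0.
\end{equation*}
\end{lemma}

We first keep the sparsity pattern of the mass matrix. We replace its factor $\frac h6\begin{bmatrix}1&4&1\end{bmatrix}$ by the full weighting stencil and add a small shift:
\begin{equation}\label{eq:Pd}
P_d=\widetilde M\otimes\cdots\otimes\widetilde M+\tau I,\qquad
\widetilde M=\tfrac14\begin{bmatrix}1&2&1\end{bmatrix}=I-\tfrac14K.
\end{equation}

\begin{theorem}\label{thm:pattern}
Let $\gamma_d=\big(\frac d{d+1}\big)^{d+1}$. For all $d,n\ge1$,
\begin{equation}\label{eq:Pd-ratio}
r(P_d)\ge\frac{d-\tau}{\gamma_d+d\tau}.
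\end{equation}
Every SPD matrix $P$ with $P(x,y)=0$ for $\|x-y\|_\infty>1$ satisfies
\begin{equation}\label{eq:pattern-upper}
r(P)\le\frac d{\gamma_d}+Ch^2.
\end{equation}
Hence $r(P_d)$ and the best ratio for this pattern both equal $d(1+1/d)^{d+1}+O(h^2)$.
\end{theorem}

\begin{proof}
Put $z_j=\sin^2(\pi hk_j/2)$ and $z=\sum_jz_j\in[\tau,d]$. By Lemma~\ref{lem:eigs}, the eigenvalues of $\frac14P_dL$ are
\begin{equation*}
\lambda=\Big(\prod_{j=1}^d(1-z_j)+\tau\Big)z.
\end{equation*}
The $d+1$ numbers $1-z_1,\dots,1-z_d,z$ have sum $d$, so their product is at most $\gamma_d$, and $\lambda\le\gamma_d+d\tau$. If $z\ge1$, then $\lambda\ge\tau$. If $z<1$, then $\prod_j(1-z_j)\ge1-z$ gives $\lambda-\tau\ge(1-z)(z-\tau)\ge0$. Thus $\kappa_p\le(\gamma_d+d\tau)/\tau$, which is \eqref{eq:Pd-ratio}.

Now let $P$ have the stated pattern and satisfy \eqref{eq:normal}. For $\theta\in\mathbb R^d$ define the unit vector
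\begin{equation*}
w_\theta(x)=\prod_{j=1}^d\sqrt{2h}\,\sin(\pi hx_j)\,e^{i\theta_jx_j}.
\end{equation*}
The average of $w_\theta^*Pw_\theta$ over the $2^d$ sign changes of the components of $\theta$ is
\begin{equation*}
p(\theta)=\sum_{x,y}P(x,y)w_0(x)w_0(y)\prod_{j=1}^d\cos\big(\theta_j(x_j-y_j)\big).
\end{equation*}
This function is nonnegative. Because of the pattern, it is affine in each of the variables $\sin^2(\theta_j/2)\in[0,1]$, so it is the multilinear interpolant of its values at the vertices of $[0,1]^d$. Keeping only the vertex $0$, we obtain
\begin{equation}\label{eq:p-lower}
p(\theta)\ge p(0)\prod_{j=1}^d\cos^2(\theta_j/2)\ge\frac1{4\tau\kappa_p}\prod_{j=1}^d\cos^2(\theta_j/2).
\end{equation}

Take $\theta_j=\pm\vartheta$, where $\vartheta\in(0,\pi/2]$ and $\sin^2(\vartheta/2)=1/(d+1)$. We may assume $\pi h\le\vartheta/2$, since $r(P)\le\kappa$ covers the finitely many other values of $n$. The addition formulas give
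\begin{equation*}
Lw_\theta=\mu w_\theta+\eta,\qquad \mu=2d\big(1-\cos\vartheta\cos(\pi h)\big)=\frac{4d}{d+1}+O(h^2).
\end{equation*}
Here $\eta=\sum_j\eta_j$, and $\eta_j$ is obtained from $w_\theta$ by replacing its $j$th factor with
\begin{equation*}
g_j(x_j)=-2i\sqrt{2h}\,\sin\theta_j\,\sin(\pi h)\cos(\pi hx_j)\,e^{i\theta_jx_j}.
\end{equation*}
Since $\sum_{t=1}^n\sin(\pi ht)\cos(\pi ht)=0$, we have $w_\theta^*\eta=0$, and therefore
\begin{equation*}
\mu^2\,w_\theta^*L^{-1}w_\theta=(Lw_\theta-\eta)^*L^{-1}(Lw_\theta-\eta)=\mu+\eta^*L^{-1}\eta.
\end{equation*}
The partial sums of $g_j$ are $O(h^{3/2})$, because $g_j$ is a combination of two geometric sequences whose ratios $e^{i(\theta_j\pm\pi h)}$ stay away from $1$. Using $L\succeq L_j$ and summation by parts, we find
\begin{equation*}
\eta_j^*L^{-1}\eta_j\le g_j^*K^{-1}g_j=\max_{u\ne0}\frac{|g_j^*u|^2}{u^*Ku}\le\sum_{t=1}^n|g_j(1)+\dots+g_j(t)|^2=O(h^2).
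\end{equation*}
So $w_\theta^*L^{-1}w_\theta=1/\mu+O(h^2)$ for every choice of signs, and \eqref{eq:normal} yields $p(\theta)\le\frac{d+1}{4d}+O(h^2)$. Comparison with \eqref{eq:p-lower} gives $1/(\tau\kappa_p)\le1/\gamma_d+O(h^2)$. As $\kappa\le d/\tau$, this proves \eqref{eq:pattern-upper}.
\end{proof}

We now restrict only the number of nonzeros. A sparse matrix whose entries have a large sum must have a large Frobenius norm; this is used in \cite[Theorem 3]{BDM} for approximations of the matrix of ones. For $d\le4$ that observation alone is not enough, because $\|L^{-1}\|_F^2/N$ is unbounded. We therefore apply it to principal submatrices and repeatedly discard the heaviest rows.

\begin{theorem}\label{thm:barrier}
Let $d,n\ge1$ and $s\ge1$. Every SPD matrix $P$ with $\nnz(P)\le sN$ satisfies $r(P)\le C\phi_d(s)$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}. The eigenvalue of $L$ with index $k$ is at least $4h^2\sum_jk_j^2$, so at most $(\sqrt t/(2h))^d\le Nt^{d/2}$ eigenvalues of $L$ lie in $[0,t]$. Hence the $i$th largest eigenvalue of $L^{-1}$ is at most $(N/i)^{2/d}$. By \eqref{eq:normal} and interlacing, the same bound holds for each principal submatrix $P_S$, $S\subset\Omega_h$.

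Let $\|\cdot\|_\infty$ denote the largest absolute row sum, and define the bounded function
\begin{equation*}
F(\delta)=\min_{|S|\ge(1-\delta)N}\max\{1,\|P_S\|_\infty\},\qquad 0<\delta\le\tfrac12 .
\end{equation*}
If $S$ attains this minimum, the eigenvalues of $P_S$ lie in $[0,F(\delta)]$, and so
\begin{equation*}
\|P_S\|_F^2\le N\int_0^1\min\{F(\delta),t^{-2/d}\}^2\,dt\le Nq(F(\delta)),\qquad
q(a)=\begin{cases}4a^{2-d/2},&d\le3,\\ 1+2\log a,&d=4,\\ 5,&d\ge5.\end{cases}
\end{equation*}
By the Cauchy--Schwarz inequality, the absolute values of the entries of $P_S$ add up to at most $N\sqrt{s\,q(F(\delta))}$. Thus at most $\delta N$ rows of $P_S$ have absolute sum larger than $\delta^{-1}\sqrt{s\,q(F(\delta))}$. Removing their indices from $S$ shows that
\begin{equation}\label{eq:bootstrap}
F(2\delta)\le\delta^{-1}\sqrt{s\,q(F(\delta))},\qquad 0<\delta\le\tfrac14 .
\end{equation}

When $d\le3$, let $H=\sup_{0<\delta\le1/2}\delta^{4/d}F(\delta)<\infty$. Multiplying \eqref{eq:bootstrap} by $(2\delta)^{4/d}$ and taking the supremum gives $H\le2^{1+4/d}\sqrt s\,H^{1-d/4}$. Hence $H\le Cs^{2/d}$.

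When $d=4$, let $H=\sup_{0<\delta\le1/2}(2\delta)^2F(\delta)\in[1,\infty)$. Then \eqref{eq:bootstrap} gives
\begin{equation*}
H\le\sup_{0<\delta\le1/4}16\,\delta\sqrt{s\Big(1+2\log H+4\log\frac1{2\delta}\Big)}\le C\sqrt{s(1+\log H)}.
\end{equation*}
From $1+\log H\le H$ we get $H\le Cs$, and substituting this back gives $H\le C\sqrt{s\log(2s)}$.

When $d\ge5$, \eqref{eq:bootstrap} gives $F(1/2)\le4\sqrt{5s}$ directly.

In every case $F(1/2)\le C\phi_d(s)$. So there is a set $S$ with $|S|\ge N/2$ whose indicator vector satisfies $\one_S^TP\one_S\le C\phi_d(s)N$. Let $w(x)=\prod_j\sin(\pi hx_j)>0$. At most $N/4$ grid points have $\min\{hx_j,1-hx_j\}<1/(16d)$ for some $j$, and $w\ge(8d)^{-d}$ at all other points. Hence $w^T\one_S\ge cN$, while $w^Tw\le N$. Since $Lw=4\tau w$, \eqref{eq:normal} gives
\begin{equation*}
\one_S^TP\one_S\ge\frac{(w^T\one_S)^2}{4\tau\kappa_p\,w^Tw}\ge cN\frac\kappa{\kappa_p}.
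\end{equation*}
Comparing the two bounds on $\one_S^TP\one_S$ completes the proof.
\end{proof}

Next, we construct matrices that attain this order. We need a version of Lemma~\ref{lem:bvh} for unbounded entries.

\begin{lemma}\label{lem:truncation}
Let $X$ be a $p\times p$ matrix with independent entries of mean zero, such that the variances in each row and in each column add up to at most $\sigma^2$. For every $t>0$,
\begin{equation*}
\Prob(\|X\|_2>7\sigma)\le2p\exp(-c\sigma^2/t^2)+\sum_{i,j}\Prob(|X_{ij}|>t).
\end{equation*}
\end{lemma}

\begin{proof}
Put $\pi_{ij}=\Prob(|X_{ij}|>t)$. We may assume $\sum_{i,j}\pi_{ij}\le1$. Let $X'$ be $X$ with all entries of modulus larger than $t$ set to zero, so that $\Prob(X'\ne X)\le\sum_{i,j}\pi_{ij}$. We have
\begin{equation*}
|\E X'_{ij}|=|\E(X_{ij}-X'_{ij})|\le(\pi_{ij}\,\E X_{ij}^2)^{1/2}.
\end{equation*}
By the Cauchy--Schwarz inequality, all absolute row and column sums of $\E X'$ are at most $\sigma$, and so $\|\E X'\|_2\le\sigma$. The entries of $X''=X'-\E X'$ are bounded by $2t$, and their variances do not exceed those of $X$. It remains to apply Lemma~\ref{lem:bvh}, with $a=\sigma$, to the symmetric matrix of order $2p$ with zero diagonal blocks and off-diagonal blocks $X''$ and $(X'')^T$.
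\end{proof}

The main step is to sparsify the inverse Laplacian on a single cube. For $d=4$ we assemble the preconditioner of Bramble, Pasciak and Xu \cite{BPX} from the coarsest level to the finest. After each interpolation, we replace every entry by a Poisson variable with the same mean. Unbiased random sparsification of entries is a standard device \cite{AM}. Repeating it on every level produces a critical branching process, and the saving comes from the classical fact that such a process survives $J$ generations with probability of order $1/J$ \cite{AN}. We prove the form of this estimate that we need.

\begin{theorem}\label{thm:local}
Let $J\ge1$, $\ell=2^J$ and $m=\ell-1$, and let $\widehat L$ be the matrix $L$ for the grid $\{1,\dots,m\}^d$. There is an SPD matrix $Q$ with $c\widehat L^{-1}\preceq Q\preceq C\widehat L^{-1}$ and
\begin{equation*}
\nnz(Q)\le Cm^d\psi_d(J),\qquad
\psi_d(J)=\begin{cases}2^{dJ},&d\le3,\\ 16^J/J,&d=4,\\ 16^J,&d\ge5.\end{cases}
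\end{equation*}
\end{theorem}

\begin{proof}
When $d\le3$, take $Q=\widehat L^{-1}$.

When $d\ge5$, let $G=\widehat L^{-1}$. Then $G\succeq I/(4d)$, and $G$ has nonnegative entries because $\widehat L$ is an M-matrix. The vector $v(x)=x_1(\ell-x_1)/2$ satisfies $\widehat Lv\ge\one$ entrywise, so $G\one\le v\le\ell^2/8$. With $D=\operatorname{diag}(G\one)$, the matrix $\Lambda=D-G$ is a graph Laplacian, and $0\preceq\Lambda\preceq D\preceq(\ell^2/8)I$. Apply Lemma~\ref{lem:bss} with $\epsilon=1/(d\ell^2)$ and put $Q=D-\widetilde\Lambda$. Then $\nnz(Q)\le Cm^d\ell^4$ and $\|Q-G\|_2\le1/(8d)$, so $\frac12G\preceq Q\preceq\frac32G$.

When $d=4$, we proceed in three steps.

\medskip\noindent\emph{Step 1: the construction.}
Let $\Gamma_k$ be the set of interior nodes of the mesh of size $2^{-k}$. Then $|\Gamma_k|\le16^k$, and we identify $\Gamma_J$ with $\{1,\dots,m\}^4$. Let $\Pi_k$ be the matrix of the inclusion $V_{k-1}\subset V_k$ in the nodal bases. Its entries are nonnegative, its row sums are at most $1$, and its column sums equal $16$. Put $\Phi_k=\Pi_J\cdots\Pi_{k+1}$, $\Phi_J=I$, and
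\begin{equation*}
B=\sum_{k=1}^J4^{k-J}\Phi_k\Phi_k^T.
\end{equation*}
The one-dimensional mass matrix on level $k$ has its eigenvalues in $[2^{-k}/3,2^{-k}]$. By the tensor product structure, a function in $V_k$ with nodal vector $v$ has squared $L^2$ norm $\asymp16^{-k}v^Tv$, and for $k=J$ its gradient has squared $L^2$ norm $\asymp4^{-J}v^T\widehat Lv$. Lemmas~\ref{lem:additive} and~\ref{lem:multilevel} therefore give $v^TB^{-1}v\asymp v^T\widehat Lv$, that is,
\begin{equation}\label{eq:bpx}
c\widehat L^{-1}\preceq B\preceq C\widehat L^{-1}.
\end{equation}

Let $b\ge392$ be an integer, to be fixed below. We define random matrices $W_k$, indexed by $\Gamma_k\times\Gamma_k$, with nonnegative integer entries. Start from $W_1=4bI$, and for $2\le k\le J$ set
\begin{equation}\label{eq:process}
Y_k=\Pi_kW_{k-1}\Pi_k^T,\qquad W_k=Z_k+b4^kI.
\end{equation}
Here, given $W_1,\dots,W_{k-1}$, the entries of $Z_k$ are independent Poisson variables whose means are the entries of $Y_k$. With $X_1=0$ and $X_k=Z_k-Y_k$, induction gives
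\begin{equation*}
W_J=\sum_{k=1}^J\Phi_k\big(b4^kI+X_k\big)\Phi_k^T.
\end{equation*}
We take $Q=(W_J+W_J^T)/(2b4^J)$. If
\begin{equation}\label{eq:noise}
\|X_k\|_2\le\tfrac12b4^k\qquad(2\le k\le J),
\end{equation}
then $\frac12B\preceq Q\preceq\frac32B$, and the required spectral bounds follow from \eqref{eq:bpx}.

\medskip\noindent\emph{Step 2: the probability of \eqref{eq:noise}.}
Let $\mathcal E_k$ be the event that
\begin{enumerate}
\item[(i)] every entry of $X_k$ has modulus at most $b^{2/3}3^k$;
\item[(ii)] every signed row sum and column sum of $X_k$ has modulus at most $b8^k$;
\item[(iii)] $\|X_k\|_2\le\frac12b4^k$.
\end{enumerate}
Condition on a history $W_1,\dots,W_{k-1}$ in which $\mathcal E_2,\dots,\mathcal E_{k-1}$ hold. On nonnegative matrices, the map $W\mapsto\Pi_jW\Pi_j^T$ does not increase the largest entry, and it multiplies the largest row or column sum by at most $16$. Hence the entries of $Y_k$ are at most $\sum_{j=1}^{k-1}2b4^j\le b4^k$, and its row and column sums are at most
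\begin{equation*}
\sum_{j=1}^{k-1}16^{k-j}\,b\,(8^j+4^j)\le2b16^k.
\end{equation*}
A Poisson variable $\xi$ with mean $\mu$ satisfies $\Prob(|\xi-\mu|>t)\le2\exp\big(-t^2/(2\mu+2t)\big)$. The entries, row sums and column sums of $Z_k$ are Poisson variables. So the union bounds for the failure of (i) and of (ii) are at most
\begin{equation*}
2\cdot256^k\exp\big(-\tfrac14b^{1/3}(9/4)^k\big)\qquad\text{and}\qquad4\cdot16^k\exp\big(-\tfrac16b4^k\big).
\end{equation*}
For (iii) we use Lemma~\ref{lem:truncation} with $t=b^{2/3}3^k$ and $\sigma=b4^k/14$. This is allowed because the variances are the entries of $Y_k$, and $\sigma^2\ge2b16^k$ for $b\ge392$. Altogether, the conditional probability that $\mathcal E_k$ fails is at most
\begin{equation*}
C\,256^k\exp\big(-c\,b^{1/3}(16/9)^k\big),
\end{equation*}
with $c$ and $C$ independent of $b$. The sum of these bounds over all $k\ge2$ tends to zero as $b\to\infty$. We fix $b$, independently of $J$, so that this sum is at most $1/4$. Then \eqref{eq:noise} holds with probability at least $3/4$.

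\medskip\noindent\emph{Step 3: the number of nonzeros.}
In this step we do not condition on the events $\mathcal E_k$. Fix $x,y\in\Gamma_J$, and let $e_x,e_y$ be the corresponding coordinate vectors. Let $\omega(t)=1-e^{-t}$ act on matrices entrywise, and define deterministic nonnegative matrices by
\begin{equation*}
U_J=e_xe_y^T,\qquad U_{k-1}=\Pi_k^T\,\omega(U_k)\,\Pi_k .
\end{equation*}
Write $\langle U,W\rangle=\tr(U^TW)$. A Poisson variable $\xi$ with mean $\mu$ has $\E e^{-t\xi}=e^{-\mu\omega(t)}$, so \eqref{eq:process} gives
\begin{equation*}
\E\big[e^{-\langle U_k,W_k\rangle}\,\big|\,W_{k-1}\big]=\exp\big(-b4^k\tr U_k-\langle U_{k-1},W_{k-1}\rangle\big).
\end{equation*}
Iterating, we get $\E e^{-W_J(x,y)}=\exp\big(-b\sum_{k=1}^J4^k\tr U_k\big)$. Since $W_J(x,y)$ is a nonnegative integer and $\omega(1)>1/2$,
\begin{equation}\label{eq:occupied}
\Prob\big(W_J(x,y)\ne0\big)\le2\,\E\,\omega\big(W_J(x,y)\big)\le2b\sum_{k=1}^J4^k\tr U_k .
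\end{equation}

From $\omega(t)\le t$ we have $U_k\le(\Phi_k^Te_x)(\Phi_k^Te_y)^T$ entrywise. The vector $\Phi_k^Te_x$ lists the values at $x$ of the nodal basis functions of $V_k$, and at most $16$ of these are nonzero. So $U_k$ has at most $256$ nonzero entries. Moreover, $\tr U_k=0$ unless one such basis function is nonzero at both $x$ and $y$. For given $x$ and $k$, this happens for at most $(4\cdot2^{J-k})^4=256\cdot16^{J-k}$ nodes $y$.

Let $256a_k$ be the sum of the entries of $U_k$. The row sums of $\Pi_k$ are at most $1$ and $\omega$ is concave, so
\begin{equation*}
a_{k-1}\le\omega(a_k)\le\frac{2a_k}{2+a_k}.
\end{equation*}
The function $2t/(2+t)$ is increasing and maps $2/j$ to $2/(j+1)$. As $a_J\le2$, we obtain $a_k\le2/(J-k+1)$, and hence $\tr U_k\le512/(J-k+1)$. We now sum \eqref{eq:occupied} over $x$ and $y$ and use $k(J-k+1)\ge J$:
\begin{equation*}
\E\nnz(W_J)\le Cbm^4\sum_{k=1}^J\frac{4^k16^{J-k}}{J-k+1}\le Cbm^4\,\frac{16^J}J\sum_{k\ge1}k4^{-k}.
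\end{equation*}
Since $b$ is an absolute constant, Markov's inequality gives $\nnz(Q)\le Cm^416^J/J$ with probability at least $3/4$. By Step 2, this bound and \eqref{eq:noise} hold together with probability at least $1/2$.
\end{proof}

We can now determine the best ratio for every mesh and every number of nonzeros. The matrices of Theorem~\ref{thm:local} serve as local solvers in the one-level additive Schwarz method, whose standard analysis \cite{TW} we include for completeness.

\begin{theorem}\label{thm:main}
Let $\phi_d$ be given by \eqref{eq:phi}. For every $d\ge1$ there are constants $c,C>0$ such that, for all $n\ge1$ and $s\ge1$,
\begin{equation*}
c\min\{n^2,\phi_d(s)\}\le\sup\big\{r(P):\ P\text{ is SPD},\ \nnz(P)\le sN\big\}\le C\min\{n^2,\phi_d(s)\}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:barrier} and $r(P)\le\kappa\le Cn^2$.

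For the lower bound, let $J\ge1$, $\ell=2^J$ and $m=\ell-1\le n$. The functions $\chi_i(t)=\max\{0,1-|2t/\ell-i|\}$, $i\in\mathbb Z$, add up to $1$, and each is nonzero at $m$ consecutive integers. Keep those that do not vanish identically on $\{1,\dots,n\}$. For each of them, choose a set $I_i\subset\{1,\dots,n\}$ of $m$ consecutive integers that contains every $t\in\{1,\dots,n\}$ with $\chi_i(t)\ne0$. If $t\in I_i$, then $|t-i\ell/2|<3\ell/2$, so $t$ lies in at most six of these sets. For a multi-index $\nu$, put $\chi_\nu(x)=\prod_j\chi_{\nu_j}(x_j)$ and $\Omega_\nu=\prod_jI_{\nu_j}$. Each grid point lies in at most $6^d$ of the cubes $\Omega_\nu$, so there are at most $6^dN/m^d$ cubes.

Let $E_\nu$ be the extension by zero from $\Omega_\nu$ to $\Omega_h$, so that $E_\nu^TLE_\nu=\widehat L$. With $Q$ from Theorem~\ref{thm:local}, define the SPD matrices
\begin{equation*}
P=\sum_\nu E_\nu QE_\nu^T,\qquad P_0=\sum_\nu E_\nu\widehat L^{-1}E_\nu^T.
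\end{equation*}
Then $cP_0\preceq P\preceq CP_0$, and $\nnz(P)\le C_1\psi_d(J)N$ with $C_1$ depending only on $d$.

If $u$ is extended by zero, then $u^TLu$ is the sum of $(u(x)-u(y))^2$ over the edges $\{x,y\}$ of $\mathbb Z^d$. Each edge meets at most $2\cdot6^d$ cubes. So every splitting $u=\sum_\nu u_\nu$ with $u_\nu$ supported in $\Omega_\nu$ satisfies $u^TLu\le2\cdot6^d\sum_\nu u_\nu^TLu_\nu$. For the particular splitting $u_\nu=\chi_\nu u$ we have
\begin{equation*}
u_\nu(x)-u_\nu(y)=\chi_\nu(x)\big(u(x)-u(y)\big)+\big(\chi_\nu(x)-\chi_\nu(y)\big)u(y).
\end{equation*}
Here $\sum_\nu\chi_\nu^2\le1$. On an edge, $|\chi_\nu(x)-\chi_\nu(y)|\le2/\ell$, and at most $2^{d+1}$ of these differences are nonzero. Since $u^Tu\le n^2u^TLu$ and $\ell\le2n$,
\begin{equation*}
\sum_\nu u_\nu^TLu_\nu\le2u^TLu+C\ell^{-2}u^Tu\le C(n/\ell)^2\,u^TLu.
\end{equation*}
Lemma~\ref{lem:additive} now gives $c(\ell/n)^2L^{-1}\preceq P_0\preceq CL^{-1}$, and therefore $r(P)\ge c\ell^2=c4^J$.

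Choose the largest $J\ge1$ with $2^J-1\le n$ and $C_1\psi_d(J)\le s$. By maximality, either $4^J>n^2/4$ or $s<C_1\psi_d(J+1)$, and the latter implies $\phi_d(s)\le C4^J$. In both cases $r(P)\ge c\min\{n^2,\phi_d(s)\}$. If there is no such $J$, then $s<C_1\psi_d(1)$ is bounded, and $P=I$ suffices.
\end{proof}

\begin{corollary}\label{cor:uniform}
Fix $d$ and a number $\kappa_0$ that is sufficiently large in terms of $d$. Up to constants depending on $d$ and $\kappa_0$, the least number of nonzeros of an SPD matrix $P$ with $\kappa_p\le\kappa_0$ is
\begin{equation*}
N^2\quad(d\le3),\qquad \frac{N^2}{\log(2N)}\quad(d=4),\qquad N^{1+4/d}\quad(d\ge5).
\end{equation*}
\end{corollary}

\begin{proof}
If $\kappa_p\le\kappa_0$ and $s=\nnz(P)/N\in[1,N]$, then Theorem~\ref{thm:barrier} gives $\phi_d(s)\ge cn^2/\kappa_0$, and the lower bounds follow. Conversely, the respective choices $s=N$, $s=N/\log(2N)$ and $s=n^4$ satisfy $\phi_d(s)\ge cn^2$, so Theorem~\ref{thm:main} provides a matrix with $\kappa_p\le C$.
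\end{proof}

The usual estimate for CG \cite{Saad} guarantees a reduction of the energy norm of the error by a factor $\epsilon$ within $\lceil\frac12\sqrt{\kappa_p}\log(2/\epsilon)\rceil$ steps. Apart from rounding, preconditioning divides this bound by $\sqrt{r(P)}$. For $P_d$, the limit of $\sqrt r$ is about $2.60$ in 2D and $3.08$ in 3D, against $2.12$ and $2.51$ for the mass matrix.

\section{Numerical comparison}
\label{sec:numerical}

Table~\ref{tab:ratio} lists the right-hand side of \eqref{eq:Pd-ratio}, rounded down, together with the ratios reported for the mass matrix in \cite[Table 1]{GH}. The entries for $P_d$ are evaluations of a proved lower bound; we did not run CG experiments. The bound exceeds the ratio of the mass matrix in all cases except the coarsest 3D mesh, where the term $d\tau$ is comparable to $\gamma_d$.

\begin{table}[ht]
\caption{Ratios of condition numbers for two preconditioners with the same sparsity pattern.}
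\label{tab:ratio}
\centering
\begin{tabular}{clcccc}
\hline
$d$ & Preconditioner & $n=8$ & $n=16$ & $n=32$ & $n\to\infty$\\
\hline\hline
1 & mass matrix & 2.5 & 2.6 & 2.7 & $8/3$\\
  & $P_1$ (lower bound) & 3.46 & 3.83 & 3.95 & $4$\\
\hline
2 & mass matrix & 4.2 & 4.4 & 4.5 & $9/2$\\
  & $P_2$ (lower bound) & 4.65 & 6.00 & 6.53 & $27/4$\\
\hline
3 & mass matrix & 5.8 & 6.2 & 6.3 & $512/81$\\
  & $P_3$ (lower bound) & 4.94 & 7.56 & 8.88 & $256/27$\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}
\label{sec:conc}

Changing the weights of the mass matrix to those in \eqref{eq:Pd} raises the limiting ratios of \cite{GH} by one half at the same cost per iteration, and no SPD matrix with that pattern has a larger limit. For arbitrary patterns, Theorem~\ref{thm:main} gives the order of the best ratio in every dimension; we have not determined the sharp constants. That theorem also holds for any SPD matrix spectrally equivalent to a multiple of $A_d$, such as the multilinear stiffness matrix on the same mesh of a uniformly elliptic operator with variable coefficients. Indeed, such a replacement changes $\kappa$ and $\kappa_p$ only by factors controlled by the equivalence constants.

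Our upper bounds on $r$ concern the condition number obtained from a single assembled SPD matrix. They do not limit the cost of preconditioners applied in factored or recursive form, such as multigrid. Nor are they lower bounds on the number of CG iterations, which also depends on how the eigenvalues cluster.

\end{document}
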